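\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\A}{\mat A}\newcommand{\B}{\mat B}\newcommand{\E}{\mat E}
\newcommand{\I}{\mat I}\newcommand{\N}{\mat N}\newcommand{\Q}{\mat Q}
\newcommand{\R}{\mat R}\newcommand{\T}{\mat T}\newcommand{\V}{\mat V}
\newcommand{\W}{\mat W}\newcommand{\X}{\mat X}\newcommand{\Z}{\mat Z}
\newcommand{\mH}{\mat H}\newcommand{\mS}{\mat S}
\newcommand{\Th}{\mat\Theta}\newcommand{\De}{\mat\Delta}
\newcommand{\cJ}{\mathcal J}\newcommand{\cL}{\mathcal L}
\newcommand{\spn}{\mathrm{span}}\newcommand{\dist}{\mathrm{dist}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\title{A Global Wide-Gap Analysis of the Preconditioned Noisy Power Method}
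\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the noisy power method when the noise is the error of a warm-started linear solver, so that it equals a fixed symmetric matrix of norm at most $\gamma<1$ times the current residual. This iteration is \emph{block preconditioned inverse iteration}, the basic method behind preconditioned eigensolvers. Its noise is too large for the known analyses of the noisy power method, and the known analyses of the block eigensolver are local. We prove global convergence for every $\gamma<1$, every block size $p$ and every starting block. The only change to the method is an inverse-polynomially small Gaussian perturbation during a burn-in of $\widetilde O(p/g)$ iterations, where $g=1-\sigma_{p+1}/\sigma_k$. The top-$k$ eigenspace is then approached linearly, with a factor arbitrarily close to $\gamma+(1-\gamma)\sigma_{p+1}/\sigma_k$. No gap other than $g$ enters, and the dimension and the condition number enter only through logarithms. We also prove gap-independent bounds, and we show that with no perturbation at all the same factor holds asymptotically from almost every start.
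\end{abstract}

\section{Introduction}

Many tasks in data analysis and scientific computing ask for the top-$k$ eigenspace $\mat U_k$ of a positive definite $d\times d$ matrix $\A$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. The \emph{noisy power method} keeps a matrix with $p\ge k$ orthonormal columns and repeats two steps:
\begin{enumerate}
\item \textbf{Noisy product}: $\mat Y_\ell=\A\X_{\ell-1}+\mat G_\ell$.
\item \textbf{Orthonormalization}: $\X_\ell$ is an orthonormal basis of the range of $\mat Y_\ell$.
\end{enumerate}
Hardt and Price \cite{HP} analyzed it in terms of the consecutive gap $\sigma_k-\sigma_{k+1}$. Balcan, Du, Wang and Yu \cite{BDWY} used the extra columns to replace this by a wide gap $\sigma_k-\sigma_{q+1}$ with $k\le q\le p$, as is possible without noise \cite{Gu}. Both analyses need the noise to be smaller than the gap. They need its component in the leading eigenspace to be smaller still, by a factor of order $\sqrt{p/d}$ or less. The accelerated method of \cite{AEM} has conditions of the same kind.

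A common source of noise is an inexact linear solve. In generalized eigenproblems, and whenever the lowest eigenvalues of a differential operator are wanted, $\A$ contains a matrix inverse. To approximate $\A\X$ one starts from the guess $\X\X^\top\A\X$, which needs no solve, and runs a fixed linear solver such as one multigrid cycle or a few gradient steps. The remaining error is
\begin{equation}\label{eq:noise}
\mat G_\ell=-\E\,(\I-\X_{\ell-1}\X_{\ell-1}^\top)\A\X_{\ell-1},\qquad \E=\E^\top,\quad\|\E\|_2\le\gamma<1 .
\end{equation}
We call this \emph{residual noise}. Here $\gamma$ is a constant such as $0.9$, so $\mat G_\ell$ can be far larger than any gap.

In numerical analysis this iteration is known as block preconditioned inverse iteration, and its estimates underlie the theory of solvers such as LOBPCG \cite{Kn}. One would like it to share two properties of the exact method. It should converge \emph{globally}, from a start that carries no information. It should also be \emph{cluster robust}: only the distance from $\sigma_k$ to $\sigma_{p+1}$ should matter. Bramble, Pasciak and Knyazev \cite{BPK} obtained wide-gap factors from a start whose required accuracy depends on consecutive gaps. Neymeyr \cite{Ne} and Knyazev and Neymeyr \cite{KN} proved sharp one-step bounds in terms of consecutive gaps. Cluster robust estimates are due to Ovtchinnikov \cite{Ov} and to Zhou and Neymeyr \cite{ZN19,ZN23}. For a single vector, Alimisis, Kressner, Shao and Vandereycken \cite{AKSV} relaxed the condition on the start. These results are conditional on the position of the current subspace or of its Ritz values. We know of no bound on the time that the block method spends near a wrong invariant subspace.

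\subsection{Our contributions}

\paragraph{Global convergence under the wide gap}
We prove both properties for every $\gamma<1$, once a tiny Gaussian perturbation is added during a burn-in phase (Theorem~\ref{thm:main}). With $g=1-\sigma_{p+1}/\sigma_k$ and $\gamma$ fixed, accuracy $\epsilon$ is reached from any starting block in
\[
\widetilde O(p/g)+O\big(\log(1/\epsilon)/g\big)
\]
iterations. The first term does not depend on $\epsilon$. The spectrum may have arbitrary clusters and multiplicities, including $\sigma_k=\sigma_{k+1}$ and $\sigma_p=\sigma_{p+1}$.

\paragraph{Gap-independent bounds}
With no assumption on gaps, $\widetilde O(p/\epsilon)$ iterations give all $p$ leading eigenvalues to relative accuracy $\epsilon$, together with $\|\A-\X\X^\top\A\|_2\le(1+\epsilon)\sigma_{p+1}$ (Theorem~\ref{thm:free}).

\paragraph{The unperturbed method}
Without any perturbation, the method converges from almost every start, and its asymptotic factor is at most $\gamma+(1-\gamma)\sigma_{p+1}/\sigma_k$ (Theorem~\ref{thm:ae}).

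\paragraph{Applications}
For generalized eigenproblems, one application of a spectrally equivalent preconditioner per column and iteration suffices. The global analysis of Ge, Jin, Kakade, Netrapalli and Sidford \cite{GJKNS} asks for inner solves whose accuracy depends on the dimension and on the consecutive gap.

\paragraph{Proof techniques}
The analyses in \cite{HP,BDWY} follow the initial overlap with the leading eigenspace. Residual noise can be much larger than this overlap. We follow instead the Schur complement $\B=\A-\A\X(\X^\top\A\X)^{-1}\X^\top\A$, which governs both phases of the iteration. When $\|\B\|_2$ exceeds the smallest Ritz value, a slowly moving iterate is unstable. When $\|\B\|_2<\sigma_i$, the error in the $i$th eigenvector obeys an exact recursion with a contracting linear part, whatever the other columns do.

To exploit the instability we couple two runs and show that they cannot both stall. This idea is due to Jin et al.\ \cite{Jin}; see \cite{CB,SFF} for manifolds. Their general bounds take order $b^{-4}$ steps to detect curvature $b$, and they are polynomial in smoothness constants that here grow with $\sigma_1/\sigma_d$. We obtain order $b^{-1}$ and a logarithmic dependence on $\sigma_1/\sigma_d$. The main tool is a system of coordinates in which $\A$ enters the iteration only through the residual and one linear operator.

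\subsection{Setup}

Throughout, $1\le k\le p<d$, and $\A\succ0$ has orthonormal eigenvectors $\vct u_i$ with eigenvalues $\sigma_i$. We write $\mat U_k=(\vct u_1,\dots,\vct u_k)$ and
\[
\chi=\sigma_1/\sigma_d,\qquad \T=\I-\E,\qquad \kappa=(1+\gamma)/(1-\gamma).
\]
In the proofs $O(\cdot)$ hides absolute constants, and $x\lesssim y$ means $x\le C\kappa^Cy$ for an absolute constant $C$.

For $\X\in\mathbb R^{d\times p}$ with orthonormal columns, define
\[
\Q=\I-\X\X^\top,\quad \Th=\X^\top\A\X,\quad \R=\A\X\Th^{-1}-\X,\quad \B=\A-\A\X\Th^{-1}\X^\top\A .
\]
Then $\X^\top\R=0$, $\B\X=0$, $\B\succeq0$ and
\begin{equation}\label{eq:decomp}
\A=(\X+\R)\Th(\X+\R)^\top+\B .
\end{equation}
The eigenvalues $\theta_1\ge\dots\ge\theta_p$ of $\Th$ are the \emph{Ritz values}. They satisfy $\sigma_d\le\theta_i\le\sigma_i$. We put
\[
r=\|\R\|_F,\qquad F=\sum_{i=1}^p\log(\sigma_i/\theta_i)\in[0,p\log\chi].
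\]
The quantities $\Q,\B,\theta_i,r,F$ depend only on $\spn(\X)$. We write $\Q_\ell,\B_\ell,r_\ell,F_\ell$ for their values at $\X_\ell$.

\section{A global analysis under residual noise}\label{sec:main}

\begin{algorithm}[h]
\caption{The noisy power method with residual noise}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: any orthonormal $\X_0\in\mathbb R^{d\times p}$, a burn-in length $L_0$, and a covariance $\mat\Sigma$ with $\nu^4\I\preceq\mat\Sigma\preceq\nu^2\I$ (for example $\mat\Sigma=\nu^2\I$).
\FOR{$\ell=1,2,\dots$}
\STATE 1. Form $\mat Y_\ell=\A\X_{\ell-1}+\mat G_\ell$, with $\mat G_\ell$ as in Eq.~\eqref{eq:noise}.
\STATE 2. Let $\bar\X_\ell$ be an orthonormal basis of $\spn(\mat Y_\ell)$.
\STATE 3. If $\ell>L_0$, set $\X_\ell=\bar\X_\ell$. Otherwise add an independent $\mathcal N(0,\mat\Sigma)$ vector to each column of $\bar\X_\ell$ and orthonormalize to get $\X_\ell$.
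\ENDFOR
\end{algorithmic}
\end{algorithm}

We first recall what is known for arbitrary noise. This result is quoted for comparison only.

\begin{thm}[\cite{BDWY}, abridged]\label{thm:old}
Let $k\le q\le p$, let $\epsilon$ be sufficiently small and let $\X_0$ be uniformly random. If every $\mat G_\ell$ obeys
\[
\|\mat G_\ell\|_2=O\big(\epsilon(\sigma_k-\sigma_{q+1})\big),\qquad
\|\mat U_q^\top\mat G_\ell\|_2=O\Big(\epsilon(\sigma_k-\sigma_{q+1})\tfrac{\sqrt p-\sqrt{q-1}}{\sqrt d}\Big),
\]
then with constant probability $\|\Q_L\mat U_k\|_2\le\epsilon$ for $L=\Theta\big(\frac{\sigma_k}{\sigma_k-\sigma_{q+1}}\log\frac d\epsilon\big)$.
\end{thm}

Residual noise with constant $\gamma$ does not meet these conditions in general. The bounds of \cite{Ne,KN} do cover it. They show that a Ritz value in $(\sigma_{j+1},\sigma_j)$ moves towards $\sigma_j$ at a rate set by $\sigma_{j+1}/\sigma_j$. They do not say whether it ever passes $\sigma_j$.

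Given $b,\delta\in(0,1]$, we call Algorithm~\ref{alg} \emph{$(b,\delta)$-tuned} if
\begin{equation}\label{eq:tuned}
0<\nu\le\Big(\frac{b\,\delta}{\kappa\, d\,\chi}\Big)^{C_2}
\qquad\text{and}\qquad
L_0=\Big\lceil C_1\kappa^{C_1}\,\frac{p\,\log^5(1/\nu)}{b}\Big\rceil .
\end{equation}
Here $C_1$ is a sufficiently large absolute constant, and $C_2$ is sufficiently large in terms of $C_1$.

\begin{thm}[Global convergence under the wide gap]\label{thm:main}
Let $\gamma<1$, $\sigma_k>\sigma_{p+1}$ and $\eta\in(0,1/2]$. Put
\[
\rho=\gamma+(1-\gamma)\frac{\sigma_{p+1}}{\sigma_k},\qquad b=\frac{\eta(1-\rho)}8 ,
\]
and let Algorithm~\ref{alg} be $(b,\delta)$-tuned. Then for every $\X_0$, with probability at least $1-\delta$,
\[
\big\|(\I-\X_L\X_L^\top)\mat U_k\big\|_2\le\rho^{(1-\eta)(L-2L_0)}\qquad\text{for all }L\ge2L_0 .
\]
\end{thm}

\paragraph{Discussion}
Since $1-\rho=(1-\gamma)g$, the burn-in is $\widetilde O(p/g)$ for fixed $\gamma$ and $\eta$. In contrast to Theorem~\ref{thm:old}, the noise need not be small compared with the gap, there is no condition on its projection, and the gap extends to $\sigma_{p+1}$. The factor $\rho$ is the one dictated by local behavior: for $\E=\gamma\I$ it is an eigenvalue of the linearized iteration at $\mat U_p$, in the direction that tilts $\vct u_k$ towards $\vct u_{p+1}$ (see Eq.~\eqref{eq:J}). For $\gamma=0$ it is the factor of the exact power method. The burn-in exceeds that of the exact method by a factor of $p$ and by logarithms.

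\begin{rem}[A bound on the size of the noise is not enough]
It matters that $\E$ is fixed. Let $p=k=1$ and $\mat\Sigma=\nu^2\I$. Let $\A$ have the eigenvalue $3$ once, and the eigenvalues $2$ and $1$ with multiplicity $(d-1)/2$ each. Let $\vct v$ be the Gaussian perturbation of a vector orthogonal to $\vct u_1$. Except with probability $O(e^{-\Omega(\gamma^2d)})$, $\vct v$ has norm $\Omega(\nu\sqrt d)$ in both large eigenspaces, and $|\vct u_1^\top\A\vct v|\le\gamma\min_\theta\|(\A-\theta\I)\vct v\|_2$. An adversary who picks a new $\E$ in each iteration can then make the next product orthogonal to $\vct u_1$ again, and can repeat this exponentially many times.
\end{rem}

\paragraph{Example: power-law spectrum with clusters}
Suppose $\sigma_j\asymp j^{-a}$ for a constant $a>0$, as for the inverse of a discretized elliptic operator. Symmetries of the domain create multiple eigenvalues, and discretization may split them into very tight clusters. Bounds that use consecutive gaps can then be arbitrarily poor. For $p=ck$ with a large constant $c$ we have $g\ge1/2$. For constant $\gamma$ and $\delta$, Theorem~\ref{thm:main} gives $O(k\log^5d+\log(1/\epsilon))$ iterations from any start, however tight the clusters are.

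\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Steps 1 and 2 send $\spn(\X)$ to $\spn(\X+\T\R)$, because $\A\X-\E\Q\A\X=(\X+\T\R)\Th$. We call this an \emph{unperturbed step}. The matrix added in step 3 has the same conditional law as $\N_\ell\bar\X_\ell$, where the $\N_\ell$ are independent $d\times d$ matrices with independent $\mathcal N(0,\mat\Sigma)$ columns. We may therefore assume that step 3 multiplies the subspace by $\I+\N_\ell$.

The proof uses four lemmas, which are proved in Appendix~\ref{app:lemmas}. The first says that motion is paid for by a decrease of $F$. The monotonicity of the Ritz values in it is known \cite{Ne,KN}.

\begin{lem}[Progress]\label{lem:progress}
The matrix $\X+\T\R$ has rank $p$. An unperturbed step lowers no Ritz value, and it lowers $F$ by at least $\min\{1,r^2\}/(10\kappa)$. If $\sqrt\chi\,\|\N\|_2\le1/2$, then multiplying a subspace by $\I+\N$ lowers each $\log\theta_i$ by at most $6\sqrt\chi\,\|\N\|_2$.
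\end{lem}

The second lemma is the main one. It says that the iteration is unlikely to stall while $\|\B\|_2$ exceeds $\theta_p$. Let $C_0$ be a large absolute constant, fixed before $C_1$. For $\beta\in(0,1]$ put
\[
\Lambda=3\log(1/\nu),\qquad \alpha=\frac1{C_0\kappa^{C_0}\Lambda},\qquad \tau_\beta=1+\Big\lceil\frac{2\kappa\Lambda}\beta\Big\rceil .
\]
Call a time $\ell\le L_0-\tau_\beta$ \emph{$\beta$-quiet} if
\begin{equation}\label{eq:quiet}
\tau_\beta\, r_\ell+\sum_{j=0}^{\tau_\beta}r_{\ell+j}\le\alpha
\qquad\text{and}\qquad
\|\N_{\ell+j}\|_F\le\sqrt\nu\quad\text{for }1\le j\le\tau_\beta .
\end{equation}

\begin{lem}[Escape]\label{lem:escape}
Suppose $\nu\le1/2$ and $\tau_\beta\sqrt\nu\le\alpha$. Condition on the run up to time $\ell$. If $\|\B_\ell\|_2>e^\beta\theta_p(\X_\ell)$, then the probability that $\ell$ is $\beta$-quiet is $\lesssim\nu$.
\end{lem}

The quantity $\|\B_\ell\|_2$ need not be monotone. The third lemma turns a single good iterate into a statement about Ritz values, which then persists.

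\begin{lem}[Persistence]\label{lem:persist}
\emph{(a)} For every $\X$ and every $0\le j\le p$, $\|\B\|_2\le\sigma_{j+1}\prod_{i\le j}(\sigma_i/\theta_i)$.

\emph{(b)} Let $\beta\in(0,1]$, and suppose $\X$ satisfies $r\le\beta$ and $\|\B\|_2\le e^\beta\theta_p$. Then $\theta_i\ge e^{-2\beta}\sigma_i$ for all $i\le p$. Moreover, $\|\B(\X')\|_2\le e^{7\beta}\sigma_{p+1}$ for every $\X'$ such that $\theta_i(\X')\ge e^{-\beta/p}\theta_i(\X)$ for all $i\le p$.
\end{lem}

The last lemma gives linear convergence of each eigenvector separately. It does not require $\spn(\X)$ to be close to any particular invariant subspace.

\begin{lem}[Contraction]\label{lem:contract}
Suppose that all steps after time $s$ are unperturbed, and that $\|\B_\ell\|_2\le\omega$ for all $\ell\ge s$. Then for every $i$ with $\sigma_i\ge\omega$ and every $t\ge0$,
\[
\|\Q_{s+t}\vct u_i\|_2\le\sqrt\kappa\,\Big(\gamma+(1-\gamma)\frac\omega{\sigma_i}\Big)^t\exp\big(7\kappa\sqrt{tF_s}\big).
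\]
\end{lem}

The first three lemmas describe the state after the burn-in.

\begin{prop}\label{prop:burn}
If Algorithm~\ref{alg} is $(b,\delta)$-tuned, then with probability at least $1-\delta$, for all $\ell\ge L_0$,
\[
\theta_i(\X_\ell)\ge e^{-3b}\sigma_i\quad(i\le p),\qquad F_\ell\le3pb,\qquad \|\B_\ell\|_2\le e^{7b}\sigma_{p+1}.
\]
\end{prop}

\begin{proof}
Use the scales $\beta_m=\max\{2^{-m},b\}$ for $0\le m\le\bar m=\lceil\log_2(1/b)\rceil$. Since $\Lambda^6\sqrt\nu=O(\nu^{1/4})$, a large $C_2$ in Eq.~\eqref{eq:tuned} ensures that $\tau_b\sqrt\nu\le\alpha$ and $6L_0\sqrt{\chi\nu}\le b/p$. Consider the event that
\begin{itemize}
\item $\|\N_\ell\|_F\le\sqrt\nu$ for all $\ell\le L_0$, and
\item for every $m$, every $\beta_m$-quiet time $\ell$ has $\|\B_\ell\|_2\le e^{\beta_m}\theta_p(\X_\ell)$.
\end{itemize}
By Markov's inequality and Lemma~\ref{lem:escape}, it fails with probability $\lesssim L_0(d^2+\bar m+1)\nu$. This is at most $\delta$ for large $C_2$. We work on this event.

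By Lemma~\ref{lem:progress}, all perturbations together lower each $\log\theta_i$ by at most $b/p$. Hence, for every $t$,
\begin{equation}\label{eq:budget}
\sum_{\ell\ge t}\min\{1,r_\ell^2\}\le10\kappa\,(F_t+b).
\end{equation}
We find $\beta_m$-quiet times $t_m$ one after another, starting from $t_{-1}=0$. Write $\tau=\tau_{\beta_m}$, and divide the times from $t_{m-1}$ on into windows of length $2\tau$. By Eq.~\eqref{eq:budget}, at most $90\kappa\tau(F_{t_{m-1}}+b)/\alpha^2$ windows have $\sum r_\ell^2>\alpha^2/(9\tau)$. Take the first window that does not. Its first half contains a time $t_m$ with $r_{t_m}\le\alpha/(3\tau)$. By the Cauchy--Schwarz inequality, $\sum r_\ell\le2\alpha/3$ over the window. So $t_m$ is $\beta_m$-quiet, provided that the window ends by time $L_0$. In that case $r_{t_m}\le\beta_m$, Lemma~\ref{lem:persist}(b) applies, and $F_{t_m}\le2p\beta_m$.

It remains to count iterations. We have $F_0+b=O(p\Lambda)$, and $F_{t_{m-1}}+b\le5p\beta_m$ for $m\ge1$. Also $\tau^2/\alpha^2\lesssim\Lambda^4/\beta_m^2$. So stage $0$ uses $\lesssim p\Lambda^5$ iterations, and stage $m\ge1$ uses $\lesssim p\Lambda^4/\beta_m$. The total is $\lesssim p\Lambda^5/b$. For large $C_1$, by induction on $m$, all the chosen windows therefore end by time $L_0$.

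Finally, apply Lemma~\ref{lem:persist}(b) with $\beta=b$, $\X=\X_{t_{\bar m}}$ and $\X'=\X_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusion of Proposition~\ref{prop:burn}. Put $\omega=e^{7b}\sigma_{p+1}$. Since $7b\le g$, we have $\omega\le\sigma_k$. Apply Lemma~\ref{lem:contract} with $s=L_0$ to $\vct u_1,\dots,\vct u_k$. For these vectors $\gamma+(1-\gamma)\omega/\sigma_i\le e^{7b}\rho$. Also $7\kappa\sqrt{3tpb}\le bt+37\kappa^2p$, and $8b=\eta(1-\rho)\le\eta\log(1/\rho)$. Therefore
\[
\|\Q_{L_0+t}\mat U_k\|_2\le\sqrt{k\kappa}\;e^{37\kappa^2p}\,(e^{8b}\rho)^t\le\sqrt{k\kappa}\;e^{37\kappa^2p}\,\rho^{(1-\eta)t}.
\]
For large $C_1$ the prefactor is at most $e^{8bL_0}\le\rho^{-(1-\eta)L_0}$. Take $t=L-L_0$.
\end{proof}

\subsection{Gap-independent bounds}

Proposition~\ref{prop:burn} assumes no gap, so it also gives a low-rank approximation guarantee of the type studied in \cite{HP,MM,BDWY}. The proof is in Appendix~\ref{app:free}.

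\begin{thm}\label{thm:free}
Let $\gamma<1$ and $\epsilon\in(0,1)$, and let Algorithm~\ref{alg} be $(\epsilon/20,\delta)$-tuned. Then for every $\X_0$, with probability at least $1-\delta$, all $L\ge2L_0$ satisfy
\[
\theta_i(\X_L)\ge(1-\epsilon)\sigma_i\quad(i\le p)\qquad\text{and}\qquad\|\A-\X_L\X_L^\top\A\|_2\le(1+\epsilon)\sigma_{p+1}.
\]
\end{thm}

\subsection{The unperturbed method}

Every invariant subspace is a fixed point of the unperturbed step, so a theorem that covers all starting blocks needs a perturbation. For a random start the perturbation is needed only for our bound on the burn-in. The next theorem is proved in Appendix~\ref{app:ae}.

\begin{thm}\label{thm:ae}
Let $\gamma<1$ and $L_0=0$. For almost every initial subspace, $\theta_i(\X_L)\to\sigma_i$ for all $i\le p$, and every $k$ with $\sigma_k>\sigma_{p+1}$ satisfies
\[
\limsup_{L\to\infty}\big\|(\I-\X_L\X_L^\top)\mat U_k\big\|_2^{1/L}\le\gamma+(1-\gamma)\frac{\sigma_{p+1}}{\sigma_k}.
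\]
\end{thm}

\section{Application to generalized eigenproblems}

\subsection{The model}

Let $\mat K,\mat M\succ0$, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\mat K\vct v=\lambda\mat M\vct v$. We want the span of the first $k$ eigenvectors, with errors measured in the norm $\|\vct v\|_{\mat K}=(\vct v^\top\mat K\vct v)^{1/2}$. We may multiply by $\mat K$, by $\mat M$, and by a symmetric preconditioner $\mat P$ with
\[
(1-\gamma)\mat K^{-1}\preceq\mat P\preceq(1+\gamma)\mat K^{-1}.
\]
After scaling, every positive definite $\mat P$ satisfies this for some $\gamma<1$.

\subsection{Algorithm and analysis}

Given $\W\in\mathbb R^{d\times p}$ with $\W^\top\mat K\W=\I$, block preconditioned inverse iteration replaces $\W$ by a $\mat K$-orthonormal basis of the range of
\begin{equation}\label{eq:pinvit}
\W-\mat P\big(\mat K\W-\mat M\W(\W^\top\mat M\W)^{-1}\big).
\end{equation}
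An iteration costs $O(p)$ products with $\mat K,\mat M,\mat P$ and $O(dp^2)$ further operations.

\begin{cor}\label{cor}
Suppose $\lambda_k<\lambda_{p+1}$, and put $\rho=\gamma+(1-\gamma)\lambda_k/\lambda_{p+1}$. Choose $\eta,\nu,L_0$ as in Theorem~\ref{thm:main}, with $\chi=\lambda_d/\lambda_1$ and with $\nu^2\le1/\mathrm{cond}(\mat K)$. After each of the first $L_0$ iterations, add independent $\mathcal N(0,\nu^2/\|\mat K\|_2)$ entries to $\W$ and $\mat K$-orthonormalize. Then from any start, with probability at least $1-\delta$, the following holds for all $\epsilon\in(0,1)$. After
\[
2L_0+\Big\lceil\frac{\log(1/\epsilon)}{(1-\eta)\log(1/\rho)}\Big\rceil
\]
iterations, every vector of $\mat K$-norm one in the wanted eigenspace is within $\mat K$-distance $\epsilon$ of $\spn(\W)$.
\end{cor}

\begin{proof}
Put $\A=\mat K^{-1/2}\mat M\mat K^{-1/2}$, $\T=\mat K^{1/2}\mat P\mat K^{1/2}$ and $\X=\mat K^{1/2}\W$. Then $\sigma_i=1/\lambda_i$, and Eq.~\eqref{eq:pinvit} becomes $\X+\T\R$. The perturbation has covariance $\mat\Sigma=\nu^2\mat K/\|\mat K\|_2$, which lies between $\nu^4\I$ and $\nu^2\I$. Apply Theorem~\ref{thm:main}.
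\end{proof}

The algorithm GenELinK of \cite{GJKNS} uses the same warm start, and with a fixed linear solver it is this iteration. Its analysis has a rate set by the consecutive relative gap $g_k$. In the initial phase it asks each solve to reduce the squared error by a factor of order $g_k^2(\sigma_k/\sigma_1)^2\cos^4\varphi_0/k$, where the cosine of the initial angle $\varphi_0$ is inverse-polynomial in $d$. Corollary~\ref{cor} accepts any factor below one and uses the wide gap. It covers even a single gradient step per iteration, $\mat P=\I/\|\mat K\|_2$. In return, \cite{GJKNS} allows nonlinear solvers and has a shorter burn-in. The corollary is a guarantee for the iteration \eqref{eq:pinvit} and not a record in running time, since accurate inner solves with acceleration depend better on the gap \cite{AL}.

\section{Conclusions and Future Work}

We have shown that the wide-gap behavior of the power method survives residual noise of any relative size below one, globally and with a cluster robust factor. Three questions remain open. The first is whether the factor $p$ in the burn-in is necessary. Our proof allows the missing eigenvectors to arrive one at a time. The second is whether the burn-in bound holds from a random start with no perturbation. For general gradient methods, removing the perturbation can cost exponential time \cite{Du}. The third is whether the analysis extends to methods that choose their step by a Rayleigh--Ritz procedure on a larger subspace.

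\appendix

\section{Proofs of technical lemmas in Sec.~\ref{sec:proof}}\label{app:lemmas}

We write $\T_0$ for the restriction of $\Q\T\Q$ to $\spn(\X)^\perp$. Its spectrum lies in $[1-\gamma,1+\gamma]$.

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $\V=\X+\T\R$. If $\V\vct c=0$, then $0=(\R\vct c)^\top\V\vct c=(\R\vct c)^\top\T(\R\vct c)$. So $\R\vct c=0$, and then $\vct c=0$. Thus $\V$ has rank $p$.

Let $\mat D=(\X+\R)^\top\T\R$ and $\mat C=(\X+\R)^\top\V=\I+\mat D$. Since $2\T-\T^2=\I-\E^2$,
\[
\V^\top\V=\I+\mat D+\mat D^\top-\R^\top(\I-\E^2)\R\preceq\mat C^\top\mat C-(1-\gamma^2)\R^\top\R .
\]
In particular $\mat C$ is invertible. By Eq.~\eqref{eq:decomp}, $\V^\top\A\V\succeq\mat C^\top\Th\mat C$. So the Rayleigh quotient of $\A$ at $\V\vct c$ is at least that of $\Th$ at $\mat C\vct c$. By the Courant--Fischer theorem, no Ritz value decreases. The product of the new Ritz values is
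\[
\frac{\det(\V^\top\A\V)}{\det(\V^\top\V)}\ge\det\Th\cdot\frac{\det(\V^\top\V+(1-\gamma^2)\R^\top\R)}{\det(\V^\top\V)}\ge\det\Th\cdot\Big(1+\frac{(1-\gamma^2)r^2}{\|\V\|_2^2}\Big).
\]
The bound on $F$ follows from $\|\V\|_2\le3\max\{1,r\}$, $1-\gamma^2\ge1/\kappa$, and $\log(1+x)\ge0.9x$ on $[0,1/9]$.

For the last claim let $x=\sqrt\chi\,\|\N\|_2$. Every $\vct v$ satisfies $\|\A^{1/2}(\I+\N)\vct v\|_2\ge(1-x)\|\A^{1/2}\vct v\|_2$ and $\|(\I+\N)\vct v\|_2\le(1+x)\|\vct v\|_2$. So each Rayleigh quotient is multiplied by at least $(1-x)^2/(1+x)^2\ge e^{-6x}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Write $\X,\Q,\Th,\R,\B$ for the quantities at time $\ell$. Write $\tau=\tau_\beta$, and $|\cdot|$ for the Frobenius norm. We may assume $\tau|\R|\le\alpha$, since otherwise $\ell$ is not quiet.

\paragraph{Step 1: coordinates.}
Let $\mathbb T=\{\mH\in\mathbb R^{d\times p}:\X^\top\mH=0\}$. For $\mH\in\mathbb T$ put
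\[
\W=\W(\mH)=\X(\I-\R^\top\mH)+\mH,\qquad\text{so that}\quad(\X+\R)^\top\W=\I,\quad\Q\W=\mH .
\]
If $(\X+\R)^\top\V$ is invertible, then $\spn(\V)=\spn(\W(\mH))$ for exactly one $\mH$, namely
\begin{equation}\label{eq:coord}
\mH=\Q\V\big((\X+\R)^\top\V\big)^{-1}.
\end{equation}
We call it the \emph{coordinate} of $\spn(\V)$. Define a linear operator on $\mathbb T$ by
\[
\cL(\mH)=\B\mH\Th^{-1}-\mH ,
\]
and let $\Z=\cL(\mH)$. By Eq.~\eqref{eq:decomp}, $\A\W=(\X+\R+\mH+\Z)\Th$ and $\W^\top\A\W=(\I+\mH^\top(\mH+\Z))\Th$. Hence the matrix $\mS=\A\W(\W^\top\A\W)^{-1}\W^\top\W-\W$ equals
\begin{equation}\label{eq:S}
\mS=(\X+\R+\mH+\Z)\big(\I+\mH^\top(\mH+\Z)\big)^{-1}\W^\top\W-\W .
\end{equation}
If $\W=\X'\mat C$ with $\X'$ orthonormal, then $\mS=\R(\X')\mat C$. So an unperturbed step sends $\spn(\W)$ to $\spn(\W+\T\mS)$, whose coordinate is
\begin{equation}\label{eq:psi}
\mH+\psi(\R,\mH,\Z):=(\mH+\Q\T\mS)\big(\I+(\X+\R)^\top\T\mS\big)^{-1}.
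\end{equation}

Now regard $\R,\mH,\Z\in\mathbb T$ as independent variables, with $\psi$ defined by the formula for $\W$ and Eqs.~\eqref{eq:S} and \eqref{eq:psi}. The matrix $\A$ does not appear in these formulas. On a ball of small absolute radius around the origin, they consist of a fixed number of sums, products and inverses. Every factor has spectral norm $O(1)$, and every inverted matrix is within $1/2$ of $\I$. So the first and second derivatives of $\psi$ are $O(1)$ there, in Frobenius norm.

If $\R=\Z=0$, then $\W^\top\W=\I+\mH^\top\mH$ and $\mS=0$. Thus $\psi(0,\mH,0)=0$ for all $\mH$. If $\R=\mH=0$, then $\mS=\Z$. Thus $\partial_\Z\psi(0,0,0)=\T_0$. It follows that on the ball
\begin{equation}\label{eq:deriv}
\|\partial_\mH\psi\|=O(|\R|+|\Z|),\qquad\|\partial_\Z\psi-\T_0\|=O(|\R|+|\mH|+|\Z|).
\end{equation}
Note that the first bound has no term $|\mH|$.

Finally, multiplication by $\I+\N$ sends the coordinate $\mH$ to
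\begin{equation}\label{eq:pert}
(\mH+\Q\N\W)\big(\I+(\X+\R)^\top\N\W\big)^{-1}.
\end{equation}
For small $|\N|$, this differs from the identity map on the ball by a map whose size and Lipschitz constant are $O(|\N|)$.

\paragraph{Step 2: a quiet run stays in the ball.}
Consider a run in which $\ell$ is $\beta$-quiet. Let $\mH_j$ be the coordinate of $\spn(\X_{\ell+j})$, with corresponding $\Z_j$ and $\mS_j$. Then $\mH_0=0$. While $\mH_j$ is small we have $|\mS_j|\le2r_{\ell+j}$, so Eqs.~\eqref{eq:psi} and \eqref{eq:pert} give $|\mH_{j+1}-\mH_j|=O(r_{\ell+j}+\sqrt\nu)$. By induction and Eq.~\eqref{eq:quiet}, the coordinates exist and $|\mH_j|=O(\alpha)$ for all $j\le\tau$.

The operator $\cL$ may have a huge norm, but $\Z_j$ is small as well. Indeed, Eq.~\eqref{eq:S} says that $\W+\mS=(\X+\R+\mH+\Z)\mat C'$ for a $p\times p$ matrix $\mat C'$. Multiplying by $\X^\top$ identifies $\mat C'$, and multiplying by $\Q$ then gives
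\[
\R+\mH+\Z=(\mH+\Q\mS)(\I-\R^\top\mH+\X^\top\mS)^{-1}.
\]
Hence $|\Z_j|=O(|\R|+r_{\ell+j})$, and
\begin{equation}\label{eq:sumZ}
\sum_{j=1}^{\tau}\big(|\R|+|\Z_j|+\sqrt\nu\big)=O(\alpha).
\end{equation}

\paragraph{Step 3: the linear part.}
Define
\begin{equation}\label{eq:J}
\cJ(\mH)=\mH+\T_0\,\cL(\mH).
\end{equation}
The operator $\cL$ is symmetric. Its eigenvalues are at least $-1$, and the largest is $\|\B\|_2/\theta_p-1\ge\beta$. So $\cJ$ is self-adjoint for the inner product $\langle\mH,\mH'\rangle_*=\mathrm{tr}(\mH^\top\T_0^{-1}\mH')$. Its spectrum lies in $[-\gamma,\mu]$, where the top eigenvalue satisfies $\mu\ge1+(1-\gamma)\beta$. Let $\De_*$ be an eigenvector for $\mu$ with $|\De_*|_*=1$. The norms $|\cdot|_*$ and $|\cdot|$ agree up to factors $\lesssim1$, and $|\cL\mH|\lesssim|(\cJ-1)\mH|_*$.

Put $n=1+\lceil\Lambda/\log\mu\rceil$. Since $\log\mu\ge\beta/(2\kappa)$, we have $n\le\tau$. For $\lambda\in[-\gamma,\mu]$ and $i\ge0$, the three cases $\lambda\ge1$, $0\le\lambda\le1$ and $\lambda\le0$ give
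\[
\frac{|\lambda-1|\,|\lambda|^i}{\mu^{i+1}}\le\min\{1,\log\mu\}+\frac1{i+1}+2\gamma^i .
\]
The hypothesis $\tau\sqrt\nu\le\alpha$ implies $\log\tau\le\Lambda$. Therefore
\begin{equation}\label{eq:kernel}
\sum_{i=0}^{n-2}\mu^{-(i+1)}\big\|(\cJ-1)\cJ^i\big\|_*\lesssim\Lambda .
\end{equation}

\paragraph{Step 4: two quiet runs are very close.}
Let $\mat D=(\De_*-\X\R^\top\De_*)(\X+\R)^\top$. Then $|\mat D|=O(1)$, and for every $\mH$,
\[
\Q\mat D\W(\mH)=\De_*,\qquad(\X+\R)^\top\mat D\W(\mH)=0 .
\]
Consider two runs from $\X_\ell$ with the same perturbations, except that $\N'_{\ell+1}=\N_{\ell+1}+s\mat D$. Suppose that $\ell$ is $\beta$-quiet in both, and let $\De_j=\mH'_j-\mH_j$. By Eq.~\eqref{eq:pert}, $\De_1$ is $s\De_*$ multiplied on the right by a matrix within $O(\sqrt\nu)$ of $\I$. So
\begin{equation}\label{eq:first}
|\De_1-s\De_*|_*\le|s|/5 .
\end{equation}
For $1\le j<n$ we have $\Z'_j-\Z_j=\cL\De_j$. Integrate Eq.~\eqref{eq:deriv} along the segment from $(\R,\mH_j,\Z_j)$ to $(\R,\mH'_j,\Z'_j)$, and use the Lipschitz bound for Eq.~\eqref{eq:pert}. This gives
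\[
\De_{j+1}=\cJ\De_j+\mat\Xi_j,\qquad|\mat\Xi_j|_*\lesssim a_j|\De_j|_*+\alpha\,|(\cJ-1)\De_j|_* ,
\]
where $a_j=|\R|+|\Z_j|+|\Z'_j|+\sqrt\nu$. By Eq.~\eqref{eq:sumZ}, $\sum_ja_j=O(\alpha)$.

Let $\xi=\sum_{j=1}^{n-1}\mu^{-j}|\mat\Xi_j|_*$. We have
\begin{equation}\label{eq:duhamel}
\De_j=\cJ^{j-1}\De_1+\sum_{i=1}^{j-1}\cJ^{j-1-i}\mat\Xi_i .
\end{equation}
With $\|\cJ\|_*=\mu$ and Eq.~\eqref{eq:kernel}, this yields
\[
\mu^{-(j-1)}|\De_j|_*\le|\De_1|_*+\xi,\qquad\sum_{j=1}^{n-1}\mu^{-j}|(\cJ-1)\De_j|_*\lesssim\Lambda\,(|\De_1|_*+\xi).
\]
Hence $\xi\lesssim\alpha\Lambda(|\De_1|_*+\xi)$. For large $C_0$ it follows that $\xi\le|\De_1|_*/4\le0.3|s|$. Take the inner product of Eq.~\eqref{eq:duhamel}, for $j=n$, with $\De_*$. By Eq.~\eqref{eq:first},
\[
\mu^{-(n-1)}|\De_n|_*\ge|\langle\De_1,\De_*\rangle_*|-\xi\ge|s|/2 .
\]
By Step 2, $|\De_n|_*\le1$. So $|s|\le2\mu^{-(n-1)}\le2e^{-\Lambda}=2\nu^3$.

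\paragraph{Step 5: probability.}
Condition on all later perturbations and on the component of $\N_{\ell+1}$ orthogonal to $\mat D$. The covariance of $\N_{\ell+1}$, viewed as a vector, is at least $\nu^4\I$. So its coordinate along $\mat D/|\mat D|$ is conditionally Gaussian with standard deviation at least $\nu^2$. By Step 4, the values of this coordinate for which $\ell$ is $\beta$-quiet lie in an interval of length $O(\nu^3)$. That interval has probability $O(\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
(a) Let $\vct z\perp\spn(\X)$ be a unit vector with $\vct z^\top\B\vct z=\|\B\|_2$. Let $\V$ contain the top $j$ Ritz vectors. The compression of $\A$ to the span of $\V$ and $\vct z$ has determinant
\[
\theta_1\cdots\theta_j\cdot\min_{\vct c}\,(\vct z-\V\vct c)^\top\A(\vct z-\V\vct c).
\]
The minimum is at least $\vct z^\top\B\vct z$, which is the same minimum with $\X$ in place of $\V$. By interlacing, the determinant is at most $\sigma_1\cdots\sigma_{j+1}$.

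(b) Parametrize $\vct v\in\mathbb R^d$ by $\vct y=(\X+\R)^\top\vct v$ and $\vct z=\Q\vct v$. Then
\begin{equation}\label{eq:forms}
\vct v^\top\A\vct v=\vct y^\top\Th\vct y+\vct z^\top\B\vct z,\qquad\|\vct v\|_2^2=\|\vct y-\R^\top\vct z\|_2^2+\|\vct z\|_2^2 .
\end{equation}
Let $h=1-e^{-\beta}\ge\beta/2$. The minimum over $\vct z$ of $\|\vct y-\R^\top\vct z\|_2^2+h\|\vct z\|_2^2$ is $\vct y^\top(\I+\R^\top\R/h)^{-1}\vct y$. Hence
\[
\|\vct v\|_2^2\ge\vct y^\top(\I+\R^\top\R/h)^{-1}\vct y+e^{-\beta}\|\vct z\|_2^2 .
\]
Let $\tilde\theta_1\ge\dots\ge\tilde\theta_p$ be the eigenvalues of $\Th(\I+\R^\top\R/h)$. The Courant--Fischer theorem gives $\tilde\theta_i\ge\theta_i$ and
\begin{equation}\label{eq:upper}
\sigma_i\le\max\{\tilde\theta_i,\;e^\beta\|\B\|_2\}\qquad(i\le p).
\end{equation}
Moreover,
\begin{equation}\label{eq:sumlog}
\sum_{i\le p}\log(\tilde\theta_i/\theta_i)=\log\det(\I+\R^\top\R/h)\le r^2/h\le2\beta .
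\end{equation}
Both terms in Eq.~\eqref{eq:upper} are therefore at most $e^{2\beta}\theta_i$. This is the first claim.

Next, restrict $\vct z$ in Eq.~\eqref{eq:forms} to multiples of a top eigenvector of $\B$. On this subspace of dimension $p+1$ the Rayleigh quotient is at least $\min\{\theta_p,\|\B\|_2\}/(1+r)^2$. So $\|\B\|_2\le e^{3\beta}\sigma_{p+1}$. Let $j\le p$ be the number of eigenvalues larger than $e^{4\beta}\sigma_{p+1}$. For $i\le j$, Eq.~\eqref{eq:upper} forces $\sigma_i\le\tilde\theta_i$. By Eq.~\eqref{eq:sumlog}, $\prod_{i\le j}\sigma_i/\theta_i(\X')\le e^{3\beta}$. Part (a), applied to $\X'$, gives $\|\B(\X')\|_2\le e^{3\beta}\sigma_{j+1}\le e^{7\beta}\sigma_{p+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\|\vct v\|_\circ=(\vct v^\top\T^{-1}\vct v)^{1/2}$ and $\dist(\vct v,\X)=\min_{\vct c}\|\vct v-\X\vct c\|_\circ$. The orthogonal complement of $\spn(\X)$ for this norm is $\T\,\spn(\X)^\perp$. Projecting onto it gives
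\begin{equation}\label{eq:dist}
\dist(\vct v,\X)^2=(\Q\vct v)^\top\T_0^{-1}(\Q\vct v).
\end{equation}
Consider one unperturbed step from $\X$ to $\X^+$. Write $\vct u=\vct u_i$, $\sigma=\sigma_i$, $\vct w=\Q\vct u$ and $\varrho=\gamma+(1-\gamma)\omega/\sigma$.

Let $\vct c=\Th(\X+\R)^\top\vct u/\sigma$. By Eq.~\eqref{eq:decomp}, $\vct u=(\X+\R)\vct c+\B\vct w/\sigma$. Hence $\vct u=\X\vct c+\vct w$ and $\R\vct c=(\I-\B/\sigma)\vct w$. This gives the exact identity
\[
\vct u-(\X+\T\R)\vct c=\big(\I-\T(\I-\B/\sigma)\big)\vct w=:\vct f .
\]
So $\dist(\vct u,\X^+)=\dist(\vct f,\X^+)$.

We have $(1-\omega/\sigma)\I\preceq\I-\B/\sigma\preceq\I$. So $\I-\T(\I-\B/\sigma)$ is self-adjoint for $\|\cdot\|_\circ$, with spectrum in $[-\gamma,\varrho]$. The same holds on $\spn(\X)^\perp$ with $\T_0$ in place of $\T$. Since $\Q\vct f=(\I-\T_0(\I-\B/\sigma))\vct w$, Eq.~\eqref{eq:dist} yields
\[
\dist(\vct f,\X)\le\varrho\,\dist(\vct u,\X),\qquad\|\vct f\|_\circ\le\varrho\,\|\vct w\|_\circ\le\varrho\sqrt\kappa\,\dist(\vct u,\X).
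\]
Let $\X\vct c'$ be the point of $\spn(\X)$ nearest to $\vct f$ in $\|\cdot\|_\circ$. Then $\|\vct c'\|_2\le\sqrt{1+\gamma}\,\|\vct f\|_\circ$, so $\|\T\R\vct c'\|_\circ\le2r\|\vct f\|_\circ$. Comparing $\vct f$ with the points $(\X+\T\R)\vct c'$ and $0$ of $\spn(\X^+)$, we get
\[
\dist(\vct u,\X^+)\le\min\big\{\dist(\vct f,\X)+2r\|\vct f\|_\circ,\;\|\vct f\|_\circ\big\}\le\varrho\,\big(1+2\sqrt\kappa\min\{1,r\}\big)\,\dist(\vct u,\X).
\]
Multiply these bounds over $t$ steps. By Lemma~\ref{lem:progress} and the Cauchy--Schwarz inequality, $\sum_{\ell=s}^{s+t-1}\min\{1,r_\ell\}\le\sqrt{10\kappa tF_s}$. Returning to the Euclidean norm through Eq.~\eqref{eq:dist} costs a factor $\sqrt\kappa$, and $2\sqrt{10}<7$.
\end{proof}

\section{Proof of Theorem \ref{thm:free}}\label{app:free}

\begin{proof}
Let $b=\epsilon/20$, and assume the conclusion of Proposition~\ref{prop:burn}. The bound on the Ritz values is immediate. For $\sigma_i>e^{8b}\sigma_{p+1}$, apply Lemma~\ref{lem:contract} with $s=L_0$ and $\omega=e^{7b}\sigma_{p+1}$. The factor per step is at most $1-(1-\gamma)(1-e^{-b})\le e^{-b/(2\kappa)}$. For $t\ge L_0$ and large $C_1$,
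\[
\|\Q_{L_0+t}\vct u_i\|_2\le\sqrt\kappa\,\exp\Big(-\frac{bt}{2\kappa}+7\kappa\sqrt{3tpb}\Big)\le\sqrt\kappa\,\exp\Big(-\frac{bt}{4\kappa}+147\kappa^3p\Big)\le\nu .
\]
There are at most $p$ such eigenvalues. Splitting $\A$ into their part and the rest, we get for $L\ge2L_0$
\[
\|\Q_L\A\|_2\le\sqrt p\,\nu\,\sigma_1+e^{8b}\sigma_{p+1}\le(1+\epsilon)\sigma_{p+1},
\]
because $e^{8b}\le1+\epsilon/2$ and $\sqrt p\,\nu\chi\le\epsilon/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:ae}}\label{app:ae}

\begin{proof}
The first two steps follow the schemes of \cite{AMA} and \cite{LSJR}. Constants in this proof may depend on $\A$ and $\E$. By Lemma~\ref{lem:progress}, the unperturbed step is a real analytic map $\Phi$ on the Grassmannian of $p$-dimensional subspaces, which is compact and connected.

\paragraph{Every orbit converges.}
By Lemma~\ref{lem:progress}, $F_\ell$ decreases to a limit $F_\infty$ and $r_\ell\to0$. The function $F$ is analytic, and its gradient is $-2\R$. The {\L}ojasiewicz gradient inequality and compactness give $c>0$ and $\vartheta\in(0,1)$ with $r_\ell\ge c(F_\ell-F_\infty)^\vartheta$ for large $\ell$. Unless the orbit is eventually constant, Lemma~\ref{lem:progress} then gives
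\[
r_\ell\le\frac{10\kappa}c\cdot\frac{F_\ell-F_{\ell+1}}{(F_\ell-F_\infty)^\vartheta}
\]
for large $\ell$, and the right side is summable. Step $\ell$ has length $O(r_\ell)$. So the orbit converges to a subspace with $\R=0$, that is, to an invariant subspace.

\paragraph{Wrong limits trap a null set.}
Let $\X$ span an invariant subspace with $F>0$. The spectrum of $\A$ consists of the Ritz values and the nonzero eigenvalues of $\B$, so $\|\B\|_2>\theta_p$. In the coordinates \eqref{eq:coord}, the derivative of $\Phi$ at $\X$ is the operator $\cJ$ of Eq.~\eqref{eq:J}, and its top eigenvalue is $\mu>1$. Let $\Pi$ be the spectral projection for $\mu$. The other eigenvalues have modulus at most some $\mu'\in[1,\mu)$. Put $\varepsilon=(\mu-\mu')/5$. On a small neighborhood $\mathcal O$ of $\X$, the difference $\De$ of two points is mapped to within $\varepsilon|\De|_*$ of $\cJ\De$. So the condition $|\Pi\De|_*\ge|\De-\Pi\De|_*$ is preserved, and under it $|\Pi\De|_*$ grows by at least the factor $\mu-2\varepsilon>1$. Two orbits that stay in $\mathcal O$ forever therefore cannot start at points that differ by a nonzero multiple of $\De_*$. By Fubini's theorem, the points whose orbits stay in $\mathcal O$ form a null set.

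Countably many such neighborhoods cover all invariant subspaces with $F>0$. An orbit with $F_\infty>0$ eventually enters one of the corresponding null sets.

\paragraph{Preimages of null sets are null.}
At the span of $\vct u_{d-p+1},\dots,\vct u_d$ we have $\cL\succeq0$, so $\cJ$ is invertible. By analyticity, the derivative of $\Phi$ is invertible outside a closed null set. Hence preimages of null sets under $\Phi$, and under its iterates, are null. So $F_\infty=0$ for almost every start, which means that $\theta_i\to\sigma_i$ for all $i\le p$.

\paragraph{The rate.}
By Lemma~\ref{lem:persist}(a) with $j=p$, $\|\B_\ell\|_2\le\omega_s:=e^{F_s}\sigma_{p+1}$ for all $\ell\ge s$. For large $s$ we have $\omega_s\le\sigma_k$. Lemma~\ref{lem:contract} then bounds the limit superior in the theorem by $\gamma+(1-\gamma)\omega_s/\sigma_k$. Let $s\to\infty$.
\end{proof}

\end{document}
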